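# Convexity Cones of Vector-Valued Polynomials in Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every vector-valued polynomial $f$ has a smallest closed convex cone $K_f$ with respect to which it is convex. We ask how many variables $f$ must have, with no restriction on its degree, for $K_f$ to be a prescribed cone $K$. Such a cone must be semialgebraic. For every closed convex semialgebraic cone $K$, we show that the least number of variables lies between $(e+1)/2$ and $e+1$, where $e$ is the dimension of the family of extreme rays of $K$ modulo its lineality space. Both bounds are attained. For $m\ge2$, we find that $m-1$ variables suffice for all such cones in $\mathbb R^m$, and that fewer do not. Consequently, every nonempty closed convex semialgebraic subset of $\mathbb R^d$ is the set of parameters for which an affine family of polynomials in $d$ variables is convex, and the number $d$ is optimal.

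## 1 Introduction

Let $U$ be a real vector space of finite dimension $m$, and let $K\subset U$ be a convex cone containing the origin. A function $f:\mathbb R^n\to U$ is *$K$-convex* if
$$\lambda f(x_1)+(1-\lambda)f(x_2)-f(\lambda x_1+(1-\lambda)x_2)\in K\qquad\forall x_1,x_2,\ \lambda\in(0,1).\tag{1}$$
Among the closed cones with this property there is a smallest one, denoted by $K_f$. Writing $K^*=\{u^*\mid\langle u^*,u\rangle\ge0\ \forall u\in K\}$, it is determined by
$$K_f^*=\{u^*\in U^*\mid\langle u^*,f\rangle\text{ is convex}\}.$$

This cone appears, with the opposite sign, in the work of Pennanen and Eckstein [10, Section 3]. It marks the reach of their calculus of generalized Jacobians: the smaller the cone of $f$, the more outer functions $g$ have the monotonicity needed in the chain rule for $g\circ f$. The cone was studied further by Pennanen [9] and by Gissler and Hoheisel [4]. In these works the function is given and the cone is sought.

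We consider the inverse problem for polynomials. Given $K$, let $\nu(K)$ be the least $n\ge1$ such that $K=K_f$ for some polynomial $f:\mathbb R^n\to U$. This can be finite only if $K$ is closed, convex and semialgebraic. For every such cone we prove that
$$\frac{e(K)+1}{2}\ \le\ \nu(K)\ \le\ e(K)+1,$$
where $e(K)$ is the dimension of the family of extreme rays, defined in Section 3. Both bounds are attained, and for $m\ge2$ the maximum of $\nu(K)$ over these cones is exactly $m-1$.

The first inequality is a count of parameters: a second derivative depends on a point and on a direction. This count suggests that about $m/2$ variables might always be enough. Our main results are that they are not, and that $m-1$ variables are.

For quadratic $f$, the cone $K_f^*$ is the solution set of a linear matrix inequality. Convex semialgebraic sets need not be of this kind [5], or even be projections of such sets [12], so higher degrees are unavoidable. The closest earlier construction known to us is that of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1, Theorem 2.3]. They embed a symmetric matrix of quadratic forms in the Hessian of a quartic with twice as many variables. The unwanted terms are absorbed by a convex polynomial whose second derivative vanishes where the matrix is to be read off. We borrow this last idea, but we must treat arbitrary semialgebraic cones and cannot afford auxiliary variables. We read the extreme rays off along nested hypersurfaces surrounding the origin, chosen so that no two of them meet even over $\mathbb C$. We know of no earlier results on $\nu(K)$ for general semialgebraic cones.

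Section 2 collects what we need from real algebraic geometry. Section 3 gives the basic restrictions on $K_f$. Section 4 constructs a polynomial in $e(K)+1$ variables with a prescribed cone, and Section 5 shows that this number cannot be lowered in general. Section 6 restates the results in terms of real-valued convex polynomials.

## 2 Semialgebraic sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Sets defined from these by quantifiers are again semialgebraic. Dimension does not increase under semialgebraic maps. It is preserved by such maps when they have finite fibers, and also by closure and Zariski closure [3, Sections 2.2 and 2.8]. We use three further facts.

**Theorem 1**

(a) ([3, Theorem 2.7.2]) *A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_r\ge0\}$ with polynomials $g_j$.*

(b) ([6]) *For every irreducible variety $V$ over $\mathbb R$ there are a nonsingular variety $Z$ and a proper birational morphism $Z\to V$, defined over $\mathbb R$, which is an isomorphism over the nonsingular part of $V$.*

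(c) ([8, Chapter I, 3.14 and 3.24]) *Every real point of a nonsingular variety of dimension $n-1$ over $\mathbb R$ has a Zariski neighborhood isomorphic over $\mathbb R$ to an open part of a hypersurface $\{F=0\}$ in affine $n$-space, on which $\nabla F\ne0$.*

The following local form of uniformization is a standard consequence. We write $y=(y',y_n)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma 1** *Let $S\subset U$ be a nonempty compact semialgebraic set of dimension less than $n$. There are finitely many triples $(F_i,\pi_i,\theta_i)$, where $F_i:\mathbb R^n\to\mathbb R$ and $\pi_i:\mathbb R^n\to U$ are polynomials and $\theta_i$ is a diffeomorphism of $\mathbb R^n$ onto an open subset of $\mathbb R^n$, such that*

(a) *$F_i\circ\theta_i$ vanishes exactly where $y_n=0$, and has positive $y_n$-derivative there;*

(b) *every vector $\pi_i(\theta_i(y',0))$ is a positive multiple of a point of $S$;*

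(c) *every point of $S$ occurs in (b) for some $i$ and some $y'$ with $|y'|\le1$.*

**Proof.** A compact set $\{g_1\ge0,\dots,g_r\ge0\}$ is the projection of the compact algebraic set $\{(u,t)\mid t_j^2=g_j(u)\ \forall j\}$, which has the same dimension. Apply Theorem 1(b) to the irreducible components of the latter, and repeat with their singular loci, which have smaller dimension. Together with Theorem 1(a), this expresses $S$ as a finite union of images of compact sets $Z(\mathbb R)$ under morphisms, with each $Z$ nonsingular of dimension less than $n$.

Fix $z\in Z(\mathbb R)$ and apply Theorem 1(c) at $(z,0)$ to the product of $Z$ with affine space of dimension $n-1-\dim Z$. Near the corresponding point of $\{F=0\}$, the map to $S$ has the form $\tilde\pi/\delta$, where $\tilde\pi$ and $\delta$ are polynomials and $\delta\ne0$. Put $\pi=\delta\tilde\pi$. Since $\nabla F\ne0$, a small neighborhood of this point has a parametrization $\theta$, centered at the point, for which (a) and (b) hold. The points with $|y'|<1$ account for a neighborhood of $z$ in $Z(\mathbb R)$. By compactness, finitely many triples give (c). □

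## 3 Cones of polynomial functions

Write $f''(x)[\xi,\eta]$ for the second derivative of $f$, and $\operatorname{cone}A$ for the convex cone generated by $A$. For a polynomial $f$,
$$K_f=\operatorname{cl}\operatorname{cone}\{f''(x)[\xi,\xi]\mid x,\xi\in\mathbb R^n\},\tag{2}$$
because both sides have the same dual cone.

Let $K$ be a closed convex semialgebraic cone with lineality space $L=K\cap(-K)$. If $K\ne L$, the pointed cone $K/L$ has a compact base, and we define $e(K)$ to be the dimension of the set of extreme points of this base. The choice of base does not matter. If $K=L$, we put $e(K)=0$. The extreme points lie in the relative boundary of the base unless the base is a point. Hence
$$e(K)\le m-2\qquad\text{when }m\ge2.\tag{3}$$

**Theorem 2** *If $f$ is a polynomial in $n\ge1$ variables, then $K_f$ is semialgebraic and $e(K_f)\le2n-1$. Equality holds when $f$ is the vector of all monomials of degrees $2$, $3$ and $4$.*

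**Proof.** The cones $K_f^*$ and $K_f$ are defined by quantified polynomial inequalities, so they are semialgebraic. After passing to a quotient of $U$, we may assume that $K_f$ is pointed and nonzero, with compact base $K_f\cap\{\ell=1\}$. For $|\xi|=1$ and $f''(x)[\xi,\xi]\ne0$, let $v(x,\xi)$ be the multiple of $f''(x)[\xi,\xi]$ in the base. The range $\Sigma$ of $v$ has dimension at most $2n-1$. By (2), the base is the convex hull of $\operatorname{cl}\Sigma$, so its extreme points belong to $\operatorname{cl}\Sigma$.

For the vector of monomials, $U^*$ is the space of polynomials of degree at most four modulo affine functions. The functional $\ell$ given by $|y|^2+|y|^4$ dominates a positive multiple of the norm on the generators in (2), and so defines a compact base. Fix $x$ and a unit vector $\xi$, and consider the functional given by
$$y\mapsto|y-x|^4+|y-x|^2-(\xi\cdot(y-x))^2.$$
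It vanishes at $v(x,\xi)$. For some $c>0$, its value at $v(y,\eta)$ is at least
$$c\,\frac{|y-x|^2+1-(\xi\cdot\eta)^2}{1+|y|^2}.$$
This tends to zero only if $y\to x$ and $\eta\to\pm\xi$. Thus $v(x,\xi)$ is an exposed point of the base, and it determines $(x,\pm\xi)$. It follows that $e(K_f)=2n-1$. □

In particular, $\nu(K)\ge(e(K)+1)/2$, with equality for the cones of these monomial vectors.

The theory in [10] also admits cones that are not closed. The smallest of all admissible cones is the cone $J_f$ generated by the vectors in (1), and $K_f=\operatorname{cl}J_f$. The next result explains why we prescribe the closure: a closed pointed $J_f$ gives nothing beyond the quadratic case.

**Theorem 3** *If $f$ is a polynomial and $J_f$ is closed and pointed, then $J_f=K_Q$ for a quadratic function $Q$ of the same variables.*

**Proof.** Let $Q(\xi)=\int_{|x|\le1}f''(x)[\xi,\xi]\,dx$. Then $K_Q\subset K_f=J_f$ by (2). Let $\Lambda$ be a ray of $J_f$ exposed by $u^*\in K_f^*$. It contains a nonzero vector of the form (1), and we put $\xi=x_1-x_2$.

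The convex polynomial $\langle u^*,f\rangle$ is affine on $[x_1,x_2]$, hence on the whole line, and hence on every parallel line [11, Theorem 8.8]. Therefore $f''(x)[\xi,\xi]\in\Lambda$ for all $x$. This polynomial in $x$ is not identically zero, so $Q(\xi)$ generates $\Lambda$. Since $J_f$ is the closed convex cone generated by its exposed rays [11, Theorem 18.7], we get $J_f\subset K_Q$. □

## 4 Construction of a function with a prescribed cone

Let $E=\sum_jx_j\partial_j$ be the Euler operator. We call a real polynomial *definite at infinity* if its leading form has no real zero other than the origin.

We first spread the generators of a cone over nested hypersurfaces. They are obtained as inverse images under rational approximations of smooth maps, as in the Nash–Tognoli theory [3, Chapter 14]. The additional property (c) below will let one polynomial take different constant values on different hypersurfaces.

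**Lemma 2** *Let $S$ be as in Lemma 1. There are real polynomials $h_1,\dots,h_s$ on $\mathbb R^n$, with real zero sets $H_i$, and a polynomial $k:\mathbb R^n\to U$ such that*

(a) *$H_i$ lies in the shell $0.9\cdot4^i<|x|<1.1\cdot4^i$ and meets every ray from the origin exactly once, and $Eh_i>0$ on $H_i$;*

(b) *$h_i$ is definite at infinity;*

(c) *$h_i$ is congruent to a nonzero constant modulo $h_1\cdots h_{i-1}$;*

(d) *$\operatorname{cone}k(H_1\cup\dots\cup H_s)=\operatorname{cone}S$.*

**Proof.** We construct one $h_i$ for each triple of Lemma 1, by induction. Let $(F,\pi,\theta)$ be the $i$th triple. Put $r=4^i$, $R=4r$ and $g=h_1\cdots h_{i-1}$, with $g=1$ if $i=1$. The real zeros of $g$ lie in $|x|<r/2$, and $|g|$ is bounded away from zero on $|x|\ge r/2$.

Choose a smooth function $\chi$ supported in $(1/2,2)$ and equal to $1$ on $[0.9,1.1]$. Choose a smooth nondecreasing function $\zeta$ that equals $t-1$ on $[0.9,1.1]$ and is constant on $[0,1/2]$ and on $[2,\infty)$. Define
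$$\eta_0(x)=\bigl(2\chi(|x|/r)\,x'/r,\ \zeta(|x|/r)\bigr),\qquad\sigma_0=\theta\circ\eta_0.$$
Then $\sigma_0$ has compact range in $\theta(\mathbb R^n)$. It equals a constant $z_-$ for $|x|\le r/2$ and a constant $z_+$ for $|x|\ge R/2$, and $F(z_\pm)\ne0$.

The map $(\sigma_0-z_-)/g$ is smooth. Approximate it by a polynomial $a$ in the $C^1$ norm on $|x|\le2R$, and set
$$b=z_--z_++ga,\qquad q=1+g^2(|x|/R)^{2j},\qquad\sigma=z_++b/q.$$
Thus $b$ is $C^1$-close to $\sigma_0-z_+$ on $|x|\le2R$. As $j\to\infty$, we have $q\to1$ in $C^1$ on $|x|\le R/2$, and $b/q\to0$ uniformly on $|x|\ge2R$. In between, $|b/q|\le|b|$ is small.

By choosing first $a$ and then $j$, we can therefore make $\eta=\theta^{-1}\circ\sigma$ well defined on $\mathbb R^n$ and as close to $\eta_0$ as we wish, uniformly on $\mathbb R^n$ and in $C^1$ on $|x|\le R/2$. We also require $\deg q>\deg b$. Define the polynomials
$$h_i=q^{\deg F}F(\sigma),\qquad k_i=q^{\deg\pi}\pi(\sigma).$$

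The set $H_i$ is the zero set of the last component $\eta_n$ of $\eta$. This component is negative on the inner side of the shell, is positive on the outer side, and has positive radial derivative on the shell. With Lemma 1(a), this proves (a). The leading form of $h_i$ is that of $F(z_+)q^{\deg F}$, which proves (b). Modulo $g$ we have $q\equiv1$ and $b\equiv z_--z_+$, so $h_i\equiv F(z_-)$. This proves (c).

By Lemma 1(b), $k_i(H_i)\subset\operatorname{cone}S$. For $|y'|\le2$, let $x(y')$ be the point of $H_i$ on the ray through $(y',\sqrt{4-|y'|^2})$, and write $\eta(x(y'))=(\Psi(y'),0)$. The map $\Psi$ is continuous, and it would be the identity if $\eta$ were $\eta_0$. We may thus assume $|\Psi(y')-y'|\le1$. For $|c|\le1$, Brouwer's theorem applied to $y'\mapsto c+y'-\Psi(y')$ shows that $\Psi$ takes the value $c$. Hence $k_i(H_i)$ contains a positive multiple of $\pi(\theta(c,0))$ whenever $|c|\le1$. By Lemma 1(c), property (d) holds for
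$$k=\sum_ik_i\prod_{l\ne i}h_l^2.\qquad\square$$

Put $h=h_1\cdots h_s$ and $H=H_1\cup\dots\cup H_s$. The $H_i$ are disjoint, so $Eh\ne0$ on $H$. For $x\ne0$ we decompose a direction as $\xi=\alpha x+\tau$ with $\tau\perp x$. Second derivatives will be compared with the polynomial
$$\omega(x,\xi)=|x|^2|\xi|^2-(x\cdot\xi)^2+h(x)^2|\xi|^2=|x|^2|\tau|^2+h(x)^2|\xi|^2.$$

**Lemma 3** *For every $N\ge0$ there is a real polynomial $\varphi$ such that $\varphi''(x)[x,x]=0$ for $x\in H$, and*
$$\varphi''(x)[\xi,\xi]\ge(1+|x|^2)^N\omega(x,\xi)\qquad\forall x,\xi\in\mathbb R^n.$$

**Proof.** Choose $R$ with $H\subset\{|x|<R/2\}$, and let $B$ be the ball $|x|\le2R$. We construct a smooth model on $B$, replace it by a polynomial, and then correct the behavior outside $B$.

*The smooth model.* Let $\rho_i$ be the positively homogeneous function of degree one that equals $1$ on $H_i$. By Lemma 2(a), it is smooth away from the origin, and $(\rho_i-1)/h$ is smooth and nonzero near $H_i$. Choose smooth convex functions $\beta$ and $\beta_0$ on $[0,\infty)$ as follows.

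- The function $\beta$ vanishes on $[0,1/2]$ and is affine on $[2,\infty)$. Its second derivative is positive on $(1/2,2)\setminus\{1\}$ and equals $(t-1)^2$ near $1$.
- The function $\beta_0$ equals $t^2$ near $0$. Its second derivative vanishes exactly on the intervals $[0.9\cdot4^i,\,1.1\cdot4^i]$, $i=1,\dots,s$.

Define the smooth function
$$\varphi_0(x)=M\beta_0(|x|)+\sum_i\beta(\rho_i(x)).$$
By homogeneity, $\rho_i''(x)[\xi,\xi]=\rho_i''(x)[\tau,\tau]$. On $B\setminus\{0\}$, the forms $\beta'(\rho_i)\rho_i''$ are bounded, and $\beta_0'(|x|)/|x|$ has a positive lower bound. For large $M$ we therefore have there
$$\varphi_0''(x)[\xi,\xi]\ge|\tau|^2+\beta_0''(|x|)\,\alpha^2|x|^2+\sum_i\beta''(\rho_i(x))\,(\nabla\rho_i(x)\cdot\xi)^2.$$
We have $\nabla\rho_i\cdot x=\rho_i>0$, and $1/2<\rho_i<2$ on the closed $i$th shell. Hence $\varphi_0''$ is positive definite on $B\setminus H$, the origin included. Near $H_i$, the factor $\beta''(\rho_i)$ is comparable to $h^2$. By compactness, there is a $c>0$ such that
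$$\varphi_0''(x)[\xi,\xi]\ge3c\,\omega(x,\xi)\qquad\forall x\in B.$$

Let $w_0=(E-1)\varphi_0$. Then $(E-1)\beta(\rho_i)=\rho_i\beta'(\rho_i)-\beta(\rho_i)$, and the derivative of $t\beta'(t)-\beta(t)$ is $t\beta''(t)$. The same holds for $\beta_0(|x|)$. Near $H_i$, each $\rho_l$ with $l\ne i$ stays below $1/2$ or stays above $2$. Consequently there are constants $c_i$ such that $(w_0-c_i)/h^3$ is smooth near $H_i$.

*Passage to a polynomial.* By Lemma 2(c) and because $h(0)\ne0$, the ideals $(h_1^3),\dots,(h_s^3)$ and $(x_1,\dots,x_n)^2$ are pairwise comaximal. The Chinese remainder theorem gives a polynomial $w_1$, without constant or linear terms, such that $w_1\equiv c_i$ modulo $h_i^3$ for every $i$.

The function $a_0=(w_0-w_1)/h^3$ is smooth, and it vanishes together with its gradient at the origin. Choose a polynomial $a$ without constant or linear terms such that $\|a-a_0\|_{C^2(B)}\le\epsilon$. Put $w=w_1+h^3a$.

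For smooth $v$ with $v(0)=0$ and $\nabla v(0)=0$, define $Tv(x)=\int_0^1t^{-2}v(tx)\,dt$. On such functions $T$ is the inverse of $E-1$, and it takes polynomials to polynomials. Moreover,
$$(Tv)''(x)=\int_0^1v''(tx)\,dt,\qquad(Tv)''(x)[x,\xi]=\nabla v(x)\cdot\xi.\tag{4}$$
Let $\varphi_1=Tw$. Since $\nabla w=0$ on $H$, we have $\varphi_1''(x)[x,x]=0$ there.

The difference $\psi=\varphi_1-\varphi_0$ equals $T(h^3(a-a_0))$. By (4), we have $\psi''=O(\epsilon)$ and $\psi''(x)[x,\cdot]=O(\epsilon h^2)$ on $B$. For $|x|\ge1$, the identity
$$\psi''[\xi,\xi]=\psi''[x,\alpha^2x+2\alpha\tau]+\psi''[\tau,\tau]$$
shows that $\psi''[\xi,\xi]=O(\epsilon\omega)$. The same estimate holds for $|x|\le1$, where $h$ has no zeros. For small $\epsilon$ we obtain $\varphi_1''[\xi,\xi]\ge2c\,\omega$ on $B$.

*Correction at infinity.* We convexify by a high power of the norm, a device found in [7]. Let $\Phi_j=h^4(|x|/R)^{2j}$. Its second derivative vanishes on $H$. On $|x|\le R/2$ we have $|\Phi_j''[\xi,\xi]|\le c\,h^2|\xi|^2$ for large $j$.

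On $|x|\ge R/2$, the polynomial $g=h^4$ is positive, and it is definite at infinity. Thus $|\nabla g|\le Cg/|x|$ and $\|g''\|\le Cg/|x|^2$ there, for some $C$. With $|\xi|=1$ and $t=x\cdot\xi/|x|$, this gives
$$\frac{|x|^2\,\Phi_j''(x)[\xi,\xi]}{\Phi_j(x)}\ge2j+4j(j-1)t^2-4jC|t|-C\ge2j-\frac{j}{j-1}C^2-C\ge j$$
for large $j$. So $\Phi_j''$ is positive definite on $|x|\ge R/2$. On $|x|\ge2R$, its least eigenvalue exceeds any prescribed polynomial once $j$ is large enough.

For large $j$, the second derivative of $\varphi_1+\Phi_j$ is therefore at least $c\,\omega$ on $B$, and at least $(1+|x|^2)^N\omega$ outside $B$. A positive multiple of $\varphi_1+\Phi_j$ is the required $\varphi$. □

**Theorem 4** *Let $K\subset U$ be a closed convex semialgebraic cone, and let $n\ge e(K)+1$. Then $K=K_f$ for a polynomial $f:\mathbb R^n\to U$.*

**Proof.** Assume first that $K$ is pointed and nonzero. We may replace $U$ by the span of $K$ and choose $u_0$ so that the unit ball centered at $u_0$ lies in $K$. Then
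$$u+tu_0\in K\qquad\text{whenever }t\ge\operatorname{dist}(u,K).\tag{5}$$
Let $S$ be the closure of the set of extreme points of a compact base of $K$. Then $\dim S=e(K)<n$ and $\operatorname{cone}S=K$. Take $h$, $H$ and $k$ from Lemma 2, and define the polynomial
$$p=(Eh)^2k-h\,\bigl(2(E^2h)\,k+(Eh)\,Ek\bigr).$$
On $H$ we have $p=(Eh)^2k\in K$ and $Ep=0$.

We claim that, for some $C$ and $N$,
$$\operatorname{dist}\bigl((h^2p)''(x)[\xi,\xi],\,K\bigr)\le C(1+|x|^2)^N\omega(x,\xi)\qquad\forall x,\xi.\tag{6}$$
Outside any neighborhood of $H$, the polynomial $h^2$ has a positive lower bound, so (6) follows there from polynomial growth.

Near $H_i$, let $\bar x$ be the point of $H_i$ on the ray through $x$. Then $|x-\bar x|=O(|h(x)|)$. Since $Ep(\bar x)=0$, we get
$$p(x)=p(\bar x)+O(h^2),\qquad p'(x)\xi=\alpha\,Ep(x)+p'(x)\tau=O(|h||\xi|+|\tau|).$$
It follows that
$$\begin{aligned}(h^2p)''[\xi,\xi]&=(h^2)''[\xi,\xi]\,p+4h\,(\nabla h\cdot\xi)\,p'\xi+h^2p''[\xi,\xi]\\&=(h^2)''[\xi,\xi]\,p(\bar x)+O(\omega).\end{aligned}$$
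On $H$ we have $(h^2)''[x,x]=2(Eh)^2>0$, so this quantity has a positive lower bound near $H$. Completing the square in $\alpha$ gives $(h^2)''[\xi,\xi]\ge-O(|\tau|^2)$. As $p(\bar x)\in K$, this proves (6).

Let $\varphi$ be given by Lemma 3 for this $N$, and put
$$f=h^2p+C\varphi\,u_0.$$
By (5) and (6), every vector $f''(x)[\xi,\xi]$ lies in $K$. For $x\in H$,
$$f''(x)[x,x]=2\,(Eh(x))^4\,k(x),$$
and these vectors generate $K$ by Lemma 2(d). Hence $K_f=K$ by (2).

In general, write $K=K_0+L$, where $K_0$ is the intersection of $K$ with a complement of the lineality space $L$. Choose $f_0$ with $K_{f_0}=K_0$, taking $f_0=0$ if $K_0=\{0\}$. Let $l_1,\dots,l_r$ be a basis of $L$, and put
$$f(x)=f_0(x)+\sum_{j=1}^rx_1^{2D+2j+1}\,l_j,$$
where $D\ge0$ is an integer at least $\deg f_0$. If $u^*\notin L^\perp$, the restriction of $\langle u^*,f\rangle$ to the first axis has odd degree at least three, and so is not convex. Thus $K_f^*=K_0^*\cap L^\perp=K^*$. □

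## 5 Cones that need many variables

In this section $m=d+1$ with $d\ge2$. For a polynomial $f=(f_0,\dots,f_d)$ we consider the section of $K_f^*$ given by
$$C_f=\{z\in\mathbb R^d\mid f_0+z_1f_1+\dots+z_df_d\text{ is convex}\}.$$
For fixed $x$, the Hessian determinant of this combination defines a hypersurface in $z$. The boundary of $C_f$ is an envelope of these hypersurfaces. We will see that, with fewer than $d$ variables, a generic boundary would force a single hypersurface of low degree to touch too many of its pieces.

Let $\mathcal G$ be the space of complex polynomials on $\mathbb C^d$ of degree less than $d$. We call $z\in\mathbb C^d$ a *contact* of $G\in\mathcal G$ with a polynomial $F$ if some derivative $\tilde G=\partial^\gamma G$, possibly $G$ itself, satisfies
$$F(z)=\tilde G(z)=0,\qquad\nabla\tilde G(z)\ne0,\qquad\nabla F(z)\in\mathbb C\,\nabla\tilde G(z).$$

**Lemma 4** *Let $s>\dim\mathcal G$, and let $\mathcal F$ be the space of complex polynomials on $\mathbb C^d$ of degree at most $2s$. For $(F_1,\dots,F_s)$ outside a proper algebraic subset of $\mathcal F^s$, every $G\in\mathcal G$ admits fewer than $s$ pairs $(i,z)$ such that $z$ is a contact of $G$ with $F_i$.*

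**Proof.** Fix indices $i_1,\dots,i_s$ and multi-indices $\gamma_1,\dots,\gamma_s$ of order less than $d$. Consider the constructible set of tuples $(G,z_1,\dots,z_s,F_1,\dots,F_s)$ in which the pairs $(i_j,z_j)$ are distinct and $z_j$ is a contact of $G$ with $F_{i_j}$ by way of $\partial^{\gamma_j}G$.

Each $z_j$ is a zero of the nonzero polynomial $\partial^{\gamma_j}G$. So $(G,z_1,\dots,z_s)$ ranges over a set of dimension at most $\dim\mathcal G+s(d-1)$.

Once these are fixed, each contact imposes $d$ linear conditions on $(F_1,\dots,F_s)$. The $sd$ conditions are independent, because values and gradients at up to $s$ distinct points can be prescribed freely in $\mathcal F$. Indeed, to change them at one point only, multiply an affine function by the squares of affine functions that vanish at the other points but not at this one.

The set of tuples thus has dimension at most $\dim\mathcal F^s+\dim\mathcal G-s<\dim\mathcal F^s$. Its projection to $\mathcal F^s$ lies in a proper algebraic subset, and there are only finitely many choices of the $i_j$ and $\gamma_j$. □

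The next proof uses the localization argument familiar from the theory of hyperbolic polynomials [2].

**Lemma 5** *Let $C\subset\mathbb R^d$ be a convex body that coincides with $\{F\ge0\}$ near a boundary point $z$, where $F$ is a real polynomial with $\nabla F(z)\ne0$. If $G\in\mathcal G$ vanishes at $z$ and has no zeros in $\operatorname{int}C+\mathrm i\mathbb R^d$, then $z$ is a contact of $G$ with $F$.*

**Proof.** Let $r\ge1$ be the order of vanishing of $G$ at $z$. Put
$$\Gamma(w)=\lim_{t\downarrow0}t^{-r}G(z+tw),\qquad\ell(w)=\nabla F(z)\cdot w.$$
If $\operatorname{Re}\ell(w)>0$, then $z+tw\in\operatorname{int}C+\mathrm i\mathbb R^d$ for small $t>0$, locally uniformly in $w$. By Hurwitz's theorem, the nonzero form $\Gamma$ has no zeros where $\operatorname{Re}\ell>0$.

Its restriction to the complex hyperplane $\ell=1$ is a polynomial without zeros, and hence a constant. By homogeneity, $\Gamma=c\,\ell^r$ with $c\ne0$. Choose $j$ with $\partial_jF(z)\ne0$. Then $\partial_j^{r-1}G$ vanishes at $z$, and its gradient there is a nonzero multiple of $\nabla F(z)$. □

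**Theorem 5** *Let $d\ge2$. Every convex body in $\mathbb R^d$ can be approximated in the Hausdorff metric by semialgebraic convex bodies that are not of the form $C_f$ for any polynomial $f$ in fewer than $d$ variables.*

**Proof.** It suffices to approximate a polytope $\{\ell_1\ge0,\dots,\ell_s\ge0\}$ with $s>\dim\mathcal G$ facets. Let $B$ be a closed ball containing it in its interior. Choose a small $\epsilon>0$, and real polynomials $F_i$ that have the property in Lemma 4 and are so close to $\ell_i-\epsilon|z|^2$ that they are concave on $B$. Then
$$C=\{z\in B\mid F_i(z)\ge0\ \forall i\}$$
is a semialgebraic convex body close to the polytope. For each $i$, its boundary contains a nonempty smooth piece $B_i$ of dimension $d-1$, near which $C=\{F_i\ge0\}$ and $\nabla F_i\ne0$. We translate so that $0\in\operatorname{int}C$.

Suppose that $C=C_f$ for a polynomial $f$ in $n<d$ variables, with $n$ minimal. Since $C\ne\mathbb R^d$, we have $n\ge1$. Let $A_x(z)$ be the Hessian matrix at $x$ of $f_0+\sum_jz_jf_j$, and put $G_x(z)=\det A_x(z)$. Then $G_x\in\mathcal G$, and $C$ is the set of $z$ for which every $A_x(z)$ is positive semidefinite.

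We first show that $G_x(0)$ is not identically zero. Otherwise the range of $\nabla f_0$ has measure zero, by Sard's theorem. This range lies between the domain of the conjugate $f_0^*$ and its relative interior [11, Theorems 23.4 and 23.5], so it lies in a hyperplane. Thus there is a $\xi\ne0$ with $A_x(0)\xi=0$ for all $x$. The affine function $z\mapsto\xi\cdot A_x(z)\xi$ is nonnegative on $C$ and vanishes at an interior point, so it is zero. Hence $A_x(z)\xi=0$ for $z\in C$, and then for all $z$. Up to a linear function, $f$ then depends on only $n-1$ variables, contrary to minimality.

Let $V$ be the Zariski closure of $\{[G_x]\mid x\in\mathbb C^n,\ G_x\ne0\}$ in the projective space of $\mathcal G$. It is irreducible, and $\dim V\le n\le d-1$.

We claim that every $z\in B_i$ is a contact with $F_i$ of some $G$ with $[G]\in V$. Take points $w_j\notin C$ converging to $z$, and real $x_j$ such that $A_{x_j}(w_j)$ is not positive semidefinite. After a perturbation of $x_j$, we may assume that $A_{x_j}(0)$ is positive definite. Then $A_{x_j}$ is positive definite throughout $\operatorname{int}C$. A complex symmetric matrix with positive definite real part is invertible, so $G_{x_j}$ has no zeros in $\operatorname{int}C+\mathrm i\mathbb R^d$.

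On the other hand, $G_{x_j}$ has a zero on the segment $[0,w_j]$. These zeros lie outside $\operatorname{int}C$ and therefore converge to $z$. A limit point $G$ of $G_{x_j}/\|G_{x_j}\|$ satisfies $[G]\in V$ and $G(z)=0$. By Hurwitz's theorem it has no zeros in $\operatorname{int}C+\mathrm i\mathbb R^d$. The claim now follows from Lemma 5.

Finally, consider the constructible sets
$$W_i=\{([G],z)\in V\times\mathbb C^d\mid z\text{ is a contact of }G\text{ with }F_i\}.$$
The projection of $W_i$ to $\mathbb C^d$ contains $B_i$, so $W_i$ has complex dimension at least $d-1$. Its projection to $V$ has finite fibers, by Lemma 4. The image is thus a constructible set of dimension at least $d-1\ge\dim V$, and so contains a nonempty Zariski open subset of $V$.

Since $V$ is irreducible, the $s$ images have a common point $[G]$. This $G$ has a contact with each of $F_1,\dots,F_s$, contradicting Lemma 4. □

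**Corollary 1** *For $m\ge2$, the maximum of $\nu(K)$ over the closed convex semialgebraic cones $K\subset\mathbb R^m$ is $m-1$. For every $e\ge0$ there is a cone with $e(K)=e$ and $\nu(K)=e+1$.*

**Proof.** By Theorem 4 and (3), $\nu(K)\le e(K)+1\le m-1$. For $m=2$ there is nothing more to prove. For $m\ge3$, let $C\subset\mathbb R^{m-1}$ be one of the bodies in Theorem 5, and define $K$ by $K^*=\operatorname{cone}(\{1\}\times C)$. If $K_f=K$, then $C_f=C$. Hence $\nu(K)\ge m-1$, and both inequalities are equalities. □

## 6 Application to convex polynomials

Our results describe which constraints can be expressed by requiring a real polynomial in a given number of variables to be convex.

**Corollary 2** *Let $d\ge1$. A nonempty set $C\subset\mathbb R^d$ has the form*
$$C=\{z\mid f_0+z_1f_1+\dots+z_df_d\text{ is convex}\},$$
*with real polynomials $f_j$ in $d$ variables, if and only if it is closed, convex and semialgebraic. The statement is false with $d-1$ variables.*

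**Proof.** Necessity is clear. Conversely, define $K$ by $K^*=\operatorname{cl}\operatorname{cone}(\{1\}\times C)$. The section of $K^*$ at height one is $C$, so Corollary 1 with $m=d+1$ gives the representation. The last assertion is Theorem 5 when $d\ge2$, and is trivial when $d=1$. □

**Corollary 3** *Let $n\ge1$. Every pointed closed convex semialgebraic cone of dimension at most $n+1$ is linearly isomorphic to a linear section of the cone of all convex polynomials in $n$ variables. Some such cone of dimension $n+2$ is not.*

**Proof.** Regard the given cone as $K^*$ in its own span. By Theorem 4, $K=K_f$ for a polynomial $f$ in $n$ variables. The map $u^*\mapsto\langle u^*,f\rangle$ is injective, since its kernel lies in $K^*\cap(-K^*)$. It carries $K^*$ onto the set of convex polynomials in its range. For the second assertion, take the cone over a body from Theorem 5 with $d=n+1$. □

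For example, convexity of polynomials in two variables describes every nonempty closed convex semialgebraic set in the plane, but not every semialgebraic convex body in three-space. By Theorem 4, two variables do suffice in any dimension when $K$ is the cone over the convex hull of a compact semialgebraic curve.

We have made no attempt to bound the degree of $f$, which in our construction depends on a resolution of singularities and on two approximation steps. We have also not determined $\nu(K)$ for every individual cone. Theorems 2 and 4 locate it within a factor of two, and the examples show that $e(K)$ alone does not determine it.

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, *Math. Program.* 137:453–476, 2013.

[2] M. F. Atiyah, R. Bott and L. Gårding, Lacunas for hyperbolic differential operators with constant coefficients I, *Acta Math.* 124:109–189, 1970.

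[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] A. Gissler and T. Hoheisel, A note on the K-epigraph, arXiv:2107.00117, 2021.

[5] J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* 60:654–674, 2007.

[6] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, *Ann. of Math.* 79:109–326, 1964.

[7] K. Kurdyka and S. Spodzieja, Convexifying positive polynomials and sums of squares approximation, *SIAM J. Optim.* 25:2512–2536, 2015.

[8] J. S. Milne, *Étale Cohomology*, Princeton University Press, 1980.

[9] T. Pennanen, Graph-convex mappings and K-convex functions, *J. Convex Anal.* 6:235–266, 1999.

[10] T. Pennanen and J. Eckstein, Generalized Jacobians of vector-valued convex functions, RUTCOR Research Report RRR 6-97, Rutgers University, 1997.

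[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2:26–44, 2018.
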